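\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}{\xrightarrow[n\to\infty]{\mathcal D}}
\newcommand{\prob}{\xrightarrow[n\to\infty]{\mathbb P}}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A short proof of the central limit theorem for the wavelet variance\\ of a Gaussian process observed at random times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrum of an irregularly sampled Gaussian signal can be estimated from the sample variance of its empirical wavelet coefficients. We give a short, self-contained proof of the central limit theorem of Bardet and Bertrand for this statistic. The observation times are frozen, and the discretization error is bounded by one power sum of the durations, through a comparison with a fractional Brownian motion whose increments are negatively correlated. The argument has no case distinction and needs weaker sampling conditions. It also determines when the original statement is valid for dependent durations and complex wavelets, and it gives the limit law of the pointwise estimator of the spectral density.
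\end{abstract}

\section{Introduction}

Many signals are recorded at instants that the experimenter does not choose. A heart rate record, for example, contains one value per beat, whereas the quantities of interest are the energies in prescribed frequency bands. For such data, Bardet and Bertrand (2010), referred to as [BB] below, use a Gaussian process with stationary increments observed at random times. Their main result, Theorem~1 of [BB], is a central limit theorem (CLT) for the sample variance of empirical wavelet coefficients.

We prove this theorem again from two observations. Firstly, once the times are fixed, the exact coefficients form a stationary Gaussian sequence, and the asymptotic variance is the limit of a Riemann sum. Secondly, the variance of the discretization error is monotone in the spectral density. At high frequencies the process may therefore be replaced by a fractional Brownian motion (fBm) of index at most $1/2$. The increments of that fBm have a diagonally dominant covariance matrix on every grid, so that no off-diagonal covariance has to be estimated.

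The proof covers the whole range of parameters of [BB], and a larger one. One caveat is needed. The argument in [BB] uses independent durations and real wavelet coefficients, but the statement lists neither condition, and it is false if both are simply omitted. We obtain it as printed under these two conditions, and we replace them by weaker ones which are also necessary (Remark~\ref{rem:nec}).

Section~\ref{sec:pb} presents the model and earlier work, and Section~\ref{sec:main} states the results. All the proofs are in the Appendix.

\section{Description of the problem}\label{sec:pb}

Let $f$ be a non-negative even function such that
\begin{equation}\label{f}
\int_\R(1\wedge\xi^2)\,f(\xi)\,d\xi<\infty .
\end{equation}
Let $X$ be a measurable real centered Gaussian process with covariance
\begin{equation}\label{cov}
\E X(t)X(t')=\int_\R(e^{-it\xi}-1)(e^{it'\xi}-1)f(\xi)\,d\xi
\quad\text{or}\quad
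\E X(t)X(t')=\int_\R e^{-i(t-t')\xi}f(\xi)\,d\xi .
\end{equation}
In the first model $X$ has stationary increments. In the second one $f$ is integrable and $X$ is stationary. For $H>0$ we use the following part of the assumption bearing the same name in [BB].

\medskip\noindent{\bf Assumption F($H$).} {\em The function $f$ is differentiable outside a finite set and $\int(1\wedge|\xi|^3)|f'(\xi)|\,d\xi<\infty$. There are $C_0>0$ and $\omega\ge1$ such that $f(\xi)\le C_0|\xi|^{-1-2H}$ for $|\xi|\ge\omega$.}

\medskip\noindent The process is observed at times $0=t_0<t_1<\dots<t_n=T_n$, which depend on $n$ and are independent of $X$. Put
\[
\theta:=2H\wedge1,\qquad \Delta_j:=t_{j+1}-t_j,\qquad V_n:=\sum_{j=0}^{n-1}\Delta_j^{2+\theta}.
\]
Our only requirement on the times is the next one.

\medskip\noindent{\bf Assumption T.} {\em $T_n\to\infty$ and $V_n\to0$ in probability.}

\subsection*{Comments on the observation times}

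Write $\|Z\|_s=(\E|Z|^s)^{1/s}$. The sampling model of [BB], including its standing assumption $n\delta_n\to\infty$, is as follows.

\medskip\noindent{\bf Assumption S($s$).} {\em $\Delta_j=\delta_nL_j$, where $\delta_n\to0$, $n\delta_n\to\infty$, and the positive random variables $L_j$ satisfy $\E L_j\ge m_1>0$ and $\|L_j\|_s\le M_s<\infty$.}

\medskip\noindent Theorem~1 of [BB] further requires
\begin{equation}\label{old}
s>2+\frac{[1-3H]_+}{2H}\quad\text{and}\quad \delta_n^{\kappa}\,\E T_n\to0,
\quad\text{where }\kappa:=(s-1)\min\Big(\frac{\theta}{1+\theta},\frac{1+(H\wedge1)}{s+(H\wedge1)}\Big).
\end{equation}
Since $\kappa\le s-1$ and $\kappa\le1+(H\wedge1)\le1+\theta$, Condition (\ref{old}) implies
\begin{equation}\label{new}
s>1\quad\text{and}\quad \delta_n^{\,p-1}\,\E T_n\to0,\quad\text{where }p:=s\wedge(2+\theta).
\end{equation}
In turn, S($s$) and (\ref{new}) give $V_n\to0$ in probability. Indeed, $x\mapsto x^{p/(2+\theta)}$ is subadditive, so that
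\begin{equation}\label{moment}
\E\, V_n^{p/(2+\theta)}\le\sum_j\E\Delta_j^p\le M_s^p\,n\delta_n^p\le\frac{M_s^p}{m_1}\,\delta_n^{\,p-1}\,\E T_n\to0 .
\end{equation}
Finally, if $s\ge2$ and the $L_j$ are independent, or just uncorrelated, then $T_n/\E T_n$ has variance at most $M_s^2/(m_1^2n)$. Hence
\begin{equation}\label{lln}
T_n/\E T_n\prob1 .
\end{equation}

\subsection*{State of the art}

Periodogram methods for randomly sampled stationary processes are studied by Lii and Masry (1994). The wavelet analysis of fBm goes back to Flandrin (1992). The theorem considered here extends work of Bardet and Bertrand (2007) on multiscale fBm, and a first version was announced by Bardet, Bertrand and Billat (2008).

The only proof of it that we know is that of [BB]. It compares random shifts with their expectations and computes the limit variance with Fej\'er kernels (Proposition~4 there). It then estimates the covariance of two arbitrary increments (Lemma~4), applies H\"older's inequality with two free exponents (Lemma~5), and optimizes these exponents in several regimes of $(s,H)$ (Lemma~6). Here Proposition~4 is replaced by conditioning and a Riemann sum. The three lemmas are replaced by (\ref{moment}), by Lemmas~\ref{lem:inc} and~\ref{lem:disc} below, and by a one-line bound at the edges.

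Several ingredients are borrowed. We keep from [BB] the comparison of empirical with exact coefficients, the separation of the edge terms, and the decay in $1/|t|$ of the covariance of the coefficients. Proving a CLT for Gaussian squares through the row sums of the covariance matrix is classical, see Istas and Lang (1997) or Viitasaari (2015). The control of such row sums for increments with a concave variance function is also known, from the study of $p$-variation and of rough paths: see Marcus and Rosen (1992), Friz and Victoir (2010) and Friz {\em et al.} (2016). Our contribution is to bring this last fact to bear on the sampling error, by spectral domination. Each of these ingredients is proved below.

\section{Main results}\label{sec:main}

\subsection{Wavelet coefficients and their covariance}

Set $\widehat\psi(\xi)=\int e^{-it\xi}\psi(t)\,dt$, and likewise for measures. The next assumption is weaker than Assumption W$(1,3,1)$ of [BB], since no frequency localization is required.

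\medskip\noindent{\bf Assumption W.} {\em The function $\psi:\R\to\C$ is continuous, $(1+|t|)^3|\psi(t)|$ is bounded, $\int t^2|\psi(t)|\,dt<\infty$, and $\int\psi(t)\,dt=\int t\psi(t)\,dt=0$.}

\medskip\noindent Fix a scale $a>0$ and put $\phi(t):=a^{-1/2}\psi(t/a)$. The exact and empirical coefficients at shift $b$ are
\[
d(b):=\int_\R\phi(t-b)X(t)\,dt,\qquad e(b):=\sum_{j=0}^{n-1}X(t_j)\int_{t_j}^{t_{j+1}}\phi(t-b)\,dt .
\]
From $|e^{it\xi}-1|\le2(1+|t|)(1\wedge|\xi|)$ one gets $\|X(t)\|_2\le C(1+|t|)$. Thus $X(\mu):=\int X\,d\mu$ is defined for all complex measures with $\int(1+|t|)\,d|\mu|<\infty$, and these variables are jointly Gaussian. The same bound justifies Fubini's theorem in (\ref{cov}), which gives in both models
\begin{equation}\label{iso}
\E\,X(\mu)\overline{X(\nu)}=\int_\R\widehat\mu(\xi)\,\overline{\widehat\nu(\xi)}\,f(\xi)\,d\xi
\qquad\text{when }\mu(\R)=\nu(\R)=0 .
\end{equation}
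In particular, $d$ is stationary and $\E|d(b)|^2=\mathcal I_1(a):=a\int|\widehat\psi(a\xi)|^2f(\xi)\,d\xi$.

\subsection{The sample variance of wavelet coefficients}

Fix $\rho\in(3/4,1)$. As in [BB], $\mathcal I_1(a)$ is estimated by
\[
J_n(a):=\frac1{n+1}\sum_{k=0}^n|e(c_k)|^2,\qquad\text{with}\quad c_k:=T_n^\rho+k\eta_n,\quad \eta_n:=\frac{T_n-2T_n^\rho}{n}.
\]

\begin{Theo}\label{th}
Under Assumptions F($H$), W and T, for every $a>0$,
\begin{equation}\label{clt}
Z_n:=\sqrt{T_n}\,\big(J_n(a)-\mathcal I_1(a)\big)\law\mathcal N(0,\sigma^2),
\end{equation}
where $\sigma^2:=\pi a^2\int_\R\big(|\widehat\psi(a\xi)|^2+|\widehat\psi(-a\xi)|^2\big)^2f^2(\xi)\,d\xi$.
\end{Theo}

By (\ref{moment}) and Slutsky's lemma, the theorem of [BB] follows at once.

\begin{cor}\label{cor}
Assume F($H$), W, S($s$), and either (\ref{old}) or only (\ref{new}). Suppose that (\ref{lln}) holds and that $|\widehat\psi|$ is even. Then for every $a>0$,
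\begin{equation}\label{cltBB}
\sqrt{\E T_n}\,\big(J_n(a)-\mathcal I_1(a)\big)\law\mathcal N(0,\sigma_0^2),\qquad
\sigma_0^2:=4\pi a^2\int_\R|\widehat\psi(a\xi)|^4f^2(\xi)\,d\xi .
\end{equation}
In particular, (\ref{cltBB}) holds under (\ref{old}) for independent durations and a real wavelet.
\end{cor}

\begin{rem}\label{rem:nec}
Section~2 of [BB] allows dependent $L_j$, but the proof of Lemma~6 there invokes their independence. Similarly, $\psi$ may be complex, but the proof of Proposition~3 there treats the coefficients as real. Some restriction is unavoidable. {\em Under F($H$), W, T and S($s$) with $s>1$, and if $\sigma>0$, the convergence (\ref{cltBB}) holds if and only if (\ref{lln}) holds and $\sigma=\sigma_0$.} This is checked in the Appendix. For instance, (\ref{lln}) fails if all the $L_j$ equal a single variable uniform on $\{1,2\}$, and $\sigma^2=\sigma_0^2/2$ if $\widehat\psi$ vanishes on $(-\infty,0]$. Theorem~\ref{th} gives the correct statement in both cases.
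\end{rem}

\begin{rem}
Take $\delta_n=n^{-\beta}$ with $0<\beta<1$, and $s=3$. For $H=1/2$, Condition (\ref{old}) means $\beta>7/13$, while (\ref{new}) means $\beta>1/3$. For $H=1/10$, Condition (\ref{old}) never holds, while (\ref{new}) means $\beta>5/11$.
\end{rem}

\subsection{Pointwise estimation of the spectral density}

The same lemmas handle the nonparametric estimator of [BB]. Let $J_n^{(\lambda)}$ be the statistic $J_n$ built from $\psi_\lambda(t):=\lambda^{-1/2}e^{it}\psi(t/\lambda)$, where $\psi\neq0$, and set
\[
\widehat f_n(\xi):=J_n^{(\lambda_n)}(1/\xi)\Big/\int_\R|\widehat\psi|^2 .
\]

\begin{Prop}\label{prop}
Assume F($H$), W and T. Let $f$ be of class $C^2$ on $(0,\infty)$ and let $|\widehat\psi|$ be even with compact support. If the positive numbers $\lambda_n$ satisfy $\lambda_n^2/T_n\to0$ and $\lambda_n^5/T_n\to\infty$ in probability, then for every $\xi>0$,
\[
\sqrt{\frac{T_n}{\lambda_n}}\,\big(\widehat f_n(\xi)-f(\xi)\big)\law
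\mathcal N\Big(0,\ \frac{2\pi}{\xi}\,f^2(\xi)\,\frac{\int|\widehat\psi|^4}{(\int|\widehat\psi|^2)^2}\Big).
\]
\end{Prop}

This is Proposition~2 of [BB], whose proof also uses evenness, with two constants corrected. The estimator has to be normalized by $\int|\widehat\psi|^2=2\pi\int|\psi|^2$ rather than by $\int|\psi|^2$. The variance contains $2\pi$ rather than $4\pi$, because $\widehat\psi_\lambda$ is carried by the positive frequencies.

\section*{Conclusion}

The observation times enter the CLT through two quantities only. The length $T_n$ fixes the rate, and the power sum $V_n$ measures the cost of discretization. Moments of the durations serve only to check Assumption~T and to replace $T_n$ by its mean. We do not claim that the condition $V_n\to0$ is optimal. The independence between the times and the process is essential to our argument.

\section*{Appendix}

We drop the index $n$ from $T$, $V$, $\eta$ and $\lambda$. The constants $C$ depend neither on $n$, $\lambda$ and $b$ nor on the observation times.

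\subsection*{Three lemmas}

In the first lemma, $|\cdot|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

\begin{lem}\label{lem:clt}
Let $Y_n$ be centered stationary Gaussian processes in $\R^2$, and $\Gamma_n(t):=\E\,Y_n(t)Y_n(0)^{\top}$. Suppose that $|\Gamma_n(t)|\le C/(1+|t|)$ and that $\Gamma_n$ converges uniformly to a continuous function $\Gamma$. If $h_n\to0$ and $\ell_n:=(n+1)h_n\to\infty$, then
\[
Q_n:=\frac{\sqrt{\ell_n}}{n+1}\sum_{k=0}^n\big(|Y_n(kh_n)|^2-\E|Y_n(0)|^2\big)\law\mathcal N\Big(0,\,2\int_\R|\Gamma(t)|^2dt\Big).
\]
\end{lem}

\begin{proof}
Multiply the covariance matrix of $(Y_n(kh_n))_{0\le k\le n}$ by $h_n/\sqrt{\ell_n}$, and let $\alpha_j\ge0$ be the eigenvalues of the result. Then $Q_n$ has the law of $\sum\alpha_j(U_j^2-1)$, with independent standard normal $U_j$. Summing the squared entries of this matrix,
\[
\sum_j\alpha_j^2=h_n\sum_{|k|\le n}\Big(1-\frac{|kh_n|}{\ell_n}\Big)|\Gamma_n(kh_n)|^2\longrightarrow\int_\R|\Gamma(t)|^2dt ,
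\]
because the corresponding step functions converge pointwise and are dominated by $C(1+|t|)^{-2}$. An eigenvalue is at most the largest absolute row sum, so for large $n$
\[
\max_j\alpha_j\le\frac{C}{\sqrt{\ell_n}}\sum_{k=0}^n\frac{h_n}{1+kh_n}\le\frac{C\log\ell_n}{\sqrt{\ell_n}}\longrightarrow0 .
\]
Hence, for fixed $u\in\R$,
\[
\E e^{iuQ_n}=\prod_j\frac{e^{-iu\alpha_j}}{\sqrt{1-2iu\alpha_j}}
=\exp\Big(-u^2\sum_j\alpha_j^2+O\Big(\sum_j\alpha_j^3\Big)\Big)\longrightarrow\exp\Big(-u^2\int_\R|\Gamma|^2\Big).\qedhere
\]
\end{proof}

In the next two lemmas the times are deterministic and F($H$) holds.

\begin{lem}\label{lem:inc}
For all $u_j\in[t_j,t_{j+1}]$ and $z_j\in\C$,
\[
\E\Big|\sum_jz_j\big(X(u_j)-X(t_j)\big)\Big|^2\le C\Big(\sum_j|z_j|\Delta_j\Big)^2+C\sum_j|z_j|^2\Delta_j^\theta .
\]
\end{lem}

\begin{proof}
The sum on the left is $X(\mu)$, where $\mu(\R)=0$ and $|\widehat\mu(\xi)|\le|\xi|\sum|z_j|\Delta_j$. Let $B$ be the fBm with $\E(B(t)-B(t'))^2=|t-t'|^\theta$. Its spectral density is a positive multiple of $|\xi|^{-1-\theta}$, and $f(\xi)\le C_0|\xi|^{-1-\theta}$ for $|\xi|\ge\omega$. Applying (\ref{iso}) to $X$ and to $B$,
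\begin{equation}\label{dom}
\E|X(\mu)|^2\le\Big(\sum_j|z_j|\Delta_j\Big)^2\int_{-\omega}^{\omega}\xi^2f(\xi)\,d\xi+C\,\E|B(\mu)|^2 .
\end{equation}
The integral is finite by (\ref{f}). Cut $[0,T]$ at all the points $t_j$ and $u_j$, and let $G$ be the covariance matrix of the increments of $B$ over the resulting intervals. Its off-diagonal entries are non-positive: for intervals $[x,y]$ and $[x',y']$ with $y\le x'$, the concavity of $t^\theta$ gives
\[
\tfrac12\big[(y'-x)^\theta-(y'-y)^\theta\big]-\tfrac12\big[(x'-x)^\theta-(x'-y)^\theta\big]\le0 .
\]
Its row sums are non-negative, since
\[
\E\big(B(y)-B(x)\big)\big(B(T)-B(0)\big)=\tfrac12\big[y^\theta-x^\theta+(T-x)^\theta-(T-y)^\theta\big]\ge0 .
\]
Therefore $\sum_l|G_{kl}|\le2G_{kk}$. Using $2|\zeta_k\zeta_l|\le|\zeta_k|^2+|\zeta_l|^2$, we get $\sum_{k,l}\zeta_k\overline{\zeta_l}\,G_{kl}\le2\sum_k|\zeta_k|^2G_{kk}$ for every complex vector $\zeta$. In particular $\E|B(\mu)|^2\le2\sum_j|z_j|^2\Delta_j^\theta$, which we insert in (\ref{dom}).
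\end{proof}

Write $\langle g\rangle:=(n+1)^{-1}\sum_{k=0}^ng(c_k)$ for the average over the shifts. Split $d-e=\varepsilon_1+\varepsilon_2$, with
\[
\varepsilon_1(b):=\sum_j\int_{t_j}^{t_{j+1}}\phi(t-b)\big(X(t)-X(t_j)\big)dt,\qquad
\varepsilon_2(b):=\int_{\R\setminus[0,T]}\phi(t-b)X(t)\,dt .
\]
Theorem~\ref{th} uses the next lemma only with $\lambda=1$.

\begin{lem}\label{lem:disc}
Suppose that $|\phi|\le C\lambda^{-1/2}w$, where $w(t):=(1+|t|/\lambda)^{-3}$ and $\lambda\ge1$. If $V\le1$ and $T\ge4T^\rho$, then $\langle\|\varepsilon_1\|_2^2\rangle\le C\lambda V/T$.
\end{lem}

\begin{proof}
We have $\eta\le T/n\le\max_j\Delta_j\le1$. Moreover $\int w=\lambda$, and $w(t)\le8w(t')$ when $|t-t'|\le1$. Consequently
\begin{equation}\label{riemann}
\sum_j\Delta_j\,w(t_j-b)\le8\lambda,\qquad \langle w(t_j-\cdot)\rangle\le\frac{8\lambda}{(n+1)\eta}\le\frac{16\lambda}{T}.
\end{equation}
For $v\in[0,1]$ put $u_j=t_j+v\Delta_j$ and $z_j=\Delta_j\phi(u_j-b)$. Then
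\[
\varepsilon_1(b)=\int_0^1\sum_jz_j\big(X(u_j)-X(t_j)\big)\,dv,\qquad |z_j|\le C\lambda^{-1/2}\Delta_j\,w(t_j-b).
\]
Jensen's inequality and Lemma~\ref{lem:inc} give
\[
\|\varepsilon_1(b)\|_2^2\le\frac C\lambda\Big(\sum_j\Delta_j^2\,w(t_j-b)\Big)^2+C\sum_j\Delta_j^{2+\theta}w(t_j-b)\le C\sum_j\Delta_j^{2+\theta}w(t_j-b).
\]
The last step uses the Cauchy--Schwarz inequality, the first bound of (\ref{riemann}), and $\Delta_j^3\le\Delta_j^{2+\theta}$. It remains to average over the shifts with the second bound of (\ref{riemann}).
\end{proof}

\subsection*{Proof of Theorem \ref{th}}

In steps (1) and (2) the times are deterministic, with $T\to\infty$ and $V\to0$. Then $\eta\le\max_j\Delta_j\to0$ and $(n+1)\eta\sim T$, and we take $n$ large.

\medskip\noindent{\bf (1) Exact coefficients.} Write $\phi=\phi_1+i\phi_2$ with real $\phi_1,\phi_2$, and let $Y_n(t)=(\mathrm{Re}\,d,\mathrm{Im}\,d)(c_0+t)$. By (\ref{iso}), $Y_n$ is stationary, and its covariance $\Gamma$ has entries $\widehat g_{kl}$, where $g_{kl}:=\widehat\phi_k\overline{\widehat\phi_l}f$. Assumption~W and Taylor's formula give $|\widehat\phi_k(\xi)|\le C(1\wedge\xi^2)$ and $|\widehat\phi_k{}'(\xi)|\le C(1\wedge|\xi|)$. Thus, outside a finite set,
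\[
|g_{kl}|+|g_{kl}'|\le C(1\wedge\xi^2)f+C(1\wedge|\xi|^3)|f'| ,
\]
and the right-hand side is integrable. So $g_{kl}$ is integrable and of bounded variation. Hence $\Gamma$ is continuous and $|\Gamma(t)|\le C/(1+|t|)$. By Plancherel's formula and the identity $2(|\widehat\phi_1(\xi)|^2+|\widehat\phi_2(\xi)|^2)=|\widehat\phi(\xi)|^2+|\widehat\phi(-\xi)|^2$,
\[
2\int_\R|\Gamma|^2=4\pi\int_\R\big(|\widehat\phi_1|^2+|\widehat\phi_2|^2\big)^2f^2=\sigma^2 .
\]
Lemma~\ref{lem:clt} with $h_n=\eta$ shows that $\sqrt T\,\big(\langle|d|^2\rangle-\mathcal I_1(a)\big)$ converges in law to $\mathcal N(0,\sigma^2)$.

\medskip\noindent{\bf (2) Empirical coefficients.} Since $\big||e|^2-|d|^2\big|\le2|d||d-e|+|d-e|^2$ and $\|d(b)\|_2\le C$,
\begin{equation}\label{compare}
\E\big|\langle|e|^2\rangle-\langle|d|^2\rangle\big|\le C\Big(\langle\|\varepsilon_1\|_2^2\rangle^{1/2}+\langle\|\varepsilon_1\|_2^2\rangle+\langle\|\varepsilon_2\|_2+\|\varepsilon_2\|_2^2\rangle\Big).
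\end{equation}
By Lemma~\ref{lem:disc}, $\langle\|\varepsilon_1\|_2^2\rangle=o(1/T)$. If $t\notin[0,T]$, then $u=t-c_k$ satisfies $|u|\ge T^\rho$, so that $1+|t|\le1+T+|u|\le3T^{1-2\rho}u^2$. As $\rho>3/4$, this gives, uniformly in $k$,
\[
\|\varepsilon_2(c_k)\|_2\le C\,T^{1-2\rho}\int_\R u^2|\phi(u)|\,du=o(T^{-1/2}).
\]
Hence (\ref{compare}) is $o(T^{-1/2})$. Since $J_n(a)=\langle|e|^2\rangle$, this proves (\ref{clt}) for deterministic times.

\medskip\noindent{\bf (3) Random times.} Under Assumption~T, every subsequence has a further subsequence along which $T\to\infty$ and $V\to0$ almost surely. The times are independent of $X$, so steps (1) and (2) apply along it to the conditional law of $Z_n$. Therefore, for every $u\in\R$,
\begin{equation}\label{cond}
\E\big[e^{iuZ_n}\,\big|\,t_0,\dots,t_n\big]\prob e^{-\sigma^2u^2/2}.
\end{equation}
These variables are bounded by $1$, so their expectations converge too. The theorem is proved.\qed

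\subsection*{Proof of Remark \ref{rem:nec}}

Sufficiency follows from Theorem~\ref{th} and Slutsky's lemma. Conversely, assume (\ref{cltBB}). The ratios $R_n=T_n/\E T_n$ are bounded in $L^s$, so they are tight and every subsequential limit in law $R$ has mean $1$. By (\ref{cond}), along such a subsequence $(R_n,Z_n)$ converges in law to $(R,\sigma U)$, with $U$ standard normal and independent of $R$. The left-hand side of (\ref{cltBB}) is $Z_n/\sqrt{R_n}$. Its tightness forces $R>0$ almost surely, and its limit law gives $\E e^{-u^2\sigma^2/(2R)}=e^{-u^2\sigma_0^2/2}$ for all $u$. By uniqueness of Laplace transforms, $\sigma^2/R=\sigma_0^2$ almost surely. Thus $R=1$ and $\sigma=\sigma_0$.\qed

\subsection*{Proof of Proposition \ref{prop}}

As in step (3) above, we may take deterministic times. Let $\widehat\psi$ vanish outside $[-\Lambda,\Lambda]$. For large $n$ we have $\lambda\ge1\vee2\Lambda$ and $\lambda^2\le T$. Now
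\[
\phi(t)=\sqrt\xi\,\psi_\lambda(\xi t),\qquad \widehat\phi(z)=\sqrt{\lambda/\xi}\;\widehat\psi\big(\lambda(z/\xi-1)\big).
\]
So $|\phi|\le C\lambda^{-1/2}w$, with $w$ as in Lemma~\ref{lem:disc}, and $\widehat\phi$ is supported in $[\xi/2,3\xi/2]$.

\medskip\noindent{\bf (1) Exact coefficients.} Put $Y_n(t)=e^{i\xi\lambda t}d(c_0+\lambda t)$. Since $\widehat\phi(z)\widehat\phi(-z)=0$, Formula (\ref{iso}) gives $\E Y_n(t)Y_n(t')=0$. It also gives
\[
\E\,Y_n(t'+t)\overline{Y_n(t')}=\gamma_n(t):=\int_{-\Lambda}^{\Lambda}e^{-i\xi tv}\,|\widehat\psi(v)|^2f(\xi+\xi v/\lambda)\,dv .
\]
Seen in $\R^2$, the process $Y_n$ is therefore stationary, with
\[
\Gamma_n=\frac12\begin{pmatrix}\mathrm{Re}\,\gamma_n&-\mathrm{Im}\,\gamma_n\\ \mathrm{Im}\,\gamma_n&\mathrm{Re}\,\gamma_n\end{pmatrix},\qquad 2|\Gamma_n|^2=|\gamma_n|^2 .
\]
One integration by parts shows that $|\gamma_n(t)|\le C/(1+|t|)$. Moreover $\gamma_n$ converges uniformly to $\gamma(t)=f(\xi)\int e^{-i\xi tv}|\widehat\psi(v)|^2dv$. Lemma~\ref{lem:clt} with $h_n=\eta/\lambda$ and Plancherel's formula yield
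\[
\sqrt{T/\lambda}\,\big(\langle|d|^2\rangle-\gamma_n(0)\big)\law\mathcal N\Big(0,\frac{2\pi}\xi f^2(\xi)\int_\R|\widehat\psi|^4\Big).
\]
As $|\widehat\psi|$ is even, Taylor's formula gives $\gamma_n(0)=f(\xi)\int|\widehat\psi|^2+O(\lambda^{-2})$. The remainder is $o(\sqrt{\lambda/T})$ because $\lambda^5/T\to\infty$.

\medskip\noindent{\bf (2) Empirical coefficients.} Inequality (\ref{compare}) still holds, since $\|d(b)\|_2^2=\gamma_n(0)\le C$. We must show that its right-hand side is $o(\sqrt{\lambda/T})$. Lemma~\ref{lem:disc} does this for the terms in $\varepsilon_1$.

For $\varepsilon_2$ we use the oscillation of $\phi$. Fix a Schwartz function $K$ with $\widehat K(z)=1/(iz)$ on $[\xi/2,3\xi/2]$. Then $\Phi:=K*\phi$ satisfies $\Phi'=\phi$. Since $w(t-v)\le(1+|v|)^3w(t)$,
\[
|\phi(t)|+|\Phi(t)|\le C\lambda^{-1/2}w(t)\le C\lambda^{5/2}|t|^{-3}.
\]
Let $b=c_k$ and $r=T-b\in[T^\rho,T]$. The part of $\varepsilon_2(b)$ coming from $t>T$ equals $-\Phi(r)X(T)+X(\mu)$, where $\mu(\R)=0$ and
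\[
\widehat\mu(z)=\int_T^\infty\phi(t-b)\big(e^{-itz}-e^{-iTz}\big)dt=iz\int_T^\infty\Phi(t-b)\,e^{-itz}dt .
\]
These two expressions give $|\widehat\mu(z)|\le C(1\wedge|z|)\lambda^{5/2}r^{-2}$. By (\ref{iso}), (\ref{f}) and $\|X(T)\|_2\le CT$, this part has $L^2$ norm at most $CT\lambda^{5/2}r^{-3}$. The part coming from $t<0$ is bounded in the same way, with $X(0)$ in place of $X(T)$ and $r=b$. In both cases $r$ runs through the values $T^\rho+k\eta$, $0\le k\le n$. Using $\lambda^2\le T$ and $\rho>3/4$, we conclude that
\[
\max_k\|\varepsilon_2(c_k)\|_2\le CT^{9/4-3\rho}\to0,\qquad
\sqrt{T/\lambda}\;\langle\|\varepsilon_2\|_2\rangle\le C\lambda^2T^{1/2-2\rho}\le CT^{3/2-2\rho}\to0 .
\]
These bounds control both terms in $\varepsilon_2$ of (\ref{compare}).\qed

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Bardet, J.-M. and Bertrand, P. (2007). Identification of the multiscale fractional Brownian motion with biomechanical applications. {\em J. Time Ser. Anal.} 28, 1--52.
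\item Bardet, J.-M. and Bertrand, P.~R. (2010). A non-parametric estimator of the spectral density of a continuous-time Gaussian process observed at random times. {\em Scand. J. Statist.} 37, 458--476. Our numbering and comments refer to arXiv:0805.0074.
\item Bardet, J.-M., Bertrand, P.~R. and Billat, V. (2008). Estimation non-param\'etrique de la densit\'e spectrale d'un processus gaussien \'echantillonn\'e al\'eatoirement. arXiv:0802.1388.
\item Flandrin, P. (1992). Wavelet analysis and synthesis of fractional Brownian motion. {\em IEEE Trans. Inform. Theory} 38, 910--917.
\item Friz, P., Gess, B., Gulisashvili, A. and Riedel, S. (2016). The Jain--Monrad criterion for rough paths and applications to random Fourier series and non-Markovian H\"ormander theory. {\em Ann. Probab.} 44, 684--738.
\item Friz, P. and Victoir, N. (2010). Differential equations driven by Gaussian signals. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 46, 369--413.
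\item Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 407--436.
\item Lii, K.~S. and Masry, E. (1994). Spectral estimation of continuous-time stationary processes from random sampling. {\em Stochastic Process. Appl.} 52, 39--64.
\item Marcus, M.~B. and Rosen, J. (1992). $p$-variation of the local times of symmetric stable processes and of Gaussian processes with stationary increments. {\em Ann. Probab.} 20, 1685--1713.
\item Viitasaari, L. (2015). Sufficient and necessary conditions for limit theorems for quadratic variations of Gaussian sequences. arXiv:1502.01370.
\end{description}

\end{document}
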